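# Middle factors of the LSU factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LSU factorization writes a matrix over a commutative domain $R$ as $A=LSU$, where the weighted permutation matrix $S$ records the rank profile of $A$ and a chain of its nested minors. We ask which matrices $S$ occur. There is a natural necessary divisibility condition, and we give two classifications of when it is sufficient. For a fixed rank profile, it is sufficient over all domains exactly when the profile avoids the patterns 1432 and 35142. In this case $A$ can be taken to be an explicit companion matrix. For a fixed domain, it is sufficient for all profiles exactly when $(1+qR)^{-1}R$ is pre-Schreier for every nonzero nonunit $q$, and one $4\times4$ profile already decides this. Over a GCD domain, for rank $r$, we test the condition in $O(r^2)$ arithmetic and gcd operations and construct $A$ in $O(r^3)$.

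## I. Introduction

Triangular factorization is a basic tool of exact linear algebra. Malaschonok's LSU factorization [1] extends the LEU factorization [2] from fields to commutative domains. The positions of the nonzero elements of its middle factor $S$ form the rank profile matrix [3], and their values encode a chain of nested minors.

Over a field, every weighted permutation matrix is a middle factor. Over a domain this is false. As noted in [1], the chain of minors can be selected in several ways. One chain determines all the others, and they must all lie in the domain.

We study whether this is the only restriction. We find all rank profiles for which it is so over every domain (Theorem 1), and all domains for which it is so for every profile (Theorem 2). For example, it is the only restriction over $\mathbb Z[x]$ and over $\mathbb Z[\sqrt{-5}]$, but not over $\mathbb Z[\sqrt{-5}][x]$. We then give an algorithm for GCD domains, count its operations, and work through examples.

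The closest earlier result known to us is due to Dąbrowski and Reeder [5, Propositions 3.3 and 3.4]; see also [6, Section 2]. Their parametrization of Kloosterman sets determines the Bruhat middle factors of matrices in $GL_n(\mathbb Z_p)$. Our row exchanges in Section VI follow their idea of moving along a reduced word. Our gluing step is the usual approximation argument for unipotent groups (compare [7]).

Pre-Schreier domains come from [8], [9], and their connection with matrices of rank one from [10]. Our counterexamples for Theorem 1 are defined over the $P$-partition rings studied in [11]. Divisibility in the triangular factors is the subject of [4]. We know of no earlier form of either classification.

## II. Initial statement of the problem

Let $R$ be a commutative domain with field of quotients $F$. Let $\mathbf S_{wp}$ be the set of square matrices over $F$ with at most one nonzero element in each row and column. We write $A\sim B$ if $A=LBU$ with $L$ lower and $U$ upper *unitriangular* over $F$.

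The positions of the nonzero elements of $S$ are called *pivots*, and their set $E$ is the *profile*. The algorithm of [1] lists the pivots $e_1,\dots,e_r$ in an order that depends only on $E$. It visits the blocks $11,21,12,22$ recursively, after padding with zeros if necessary.

The element of $S$ at $e_k$ is $(det_{k-1}det_k)^{-1}$, where $det_0=1$. The corresponding diagonal elements of both triangular factors equal $det_k$. Moving these diagonals into the middle gives $A\sim D$, where $D\in\mathbf S_{wp}$ has the *weights*

$$p_{e_k}=det_k/det_{k-1}. \tag{1}$$

Each of $S$ and $D$ determines the other, so we work with $D$.

**Definition 1.** A matrix $D\in\mathbf S_{wp}$ is *realizable* over $R$ if $A\sim D$ for some matrix $A$ over $R$.

By the uniqueness in Property 1 below, this says exactly that the corresponding $S$ is the LSU middle factor of a matrix over $R$. We want to describe the realizable matrices.

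Rows and columns without pivots can be deleted from an equality $A=LDU$, and can be restored as zero rows and columns of $A$. So we assume that $E=\{(i,w(i))\}$ for a permutation $w$ of $1,\dots,r$.

## III. Preliminaries

### A. The order on pivots

For pivots $e=(i_e,j_e)$ and $f=(i_f,j_f)$, put $e\le f$ if $i_e\le i_f$ and $j_e\le j_f$. If $i_e<i_f$ and $j_e>j_f$, then $e$ is *northeast* (NE) of $f$, and $f$ is *southwest* (SW) of $e$.

Put $\langle e\rangle=\{h\in E:h\le e\}$. A *lower set* is a union of such sets. It is *connected* if it is nonempty and is not a disjoint union of two nonempty lower sets. For any $X\subseteq E$, put
$$d_X=\prod_{e\in X}p_e .$$

We name each row and column after its pivot. Thus $A_{ef}$ is the element in row $i_e$ and column $j_f$, $A[X,Y]$ is a submatrix, and $A[X]=A[X,X]$ has its rows and columns listed in the same order. The Schur complement $A/e$ has elements $A_{xy}-A_{xe}A_{ey}/A_{ee}$ for $x,y\ne e$.

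### B. Elimination and nested minors

The first two properties are standard (compare [2], [3]).

**Property 1.** *Every square matrix $A$ over $F$ satisfies $A=LDU$, with unitriangular $L,U$, for exactly one $D\in\mathbf S_{wp}$. Such $L,U$ can be computed from $A$ with divisions only by weights of $D$.*

**Proof.** Suppose a leading block of $A$ has a single nonzero element, in its lower right corner $e$. The first nonzero element of the first nonzero row is such a corner. Unitriangular operations clear its row and column and leave $A/e$. Continue by induction.

The ranks of the leading blocks determine the profile. If $LD=D'U$ and the profiles agree, comparing elements at the pivots gives $D=D'$. $\square$

**Property 2.** *Let $e$ be a minimal pivot of $D$. Then $A\sim D$ if and only if the leading $i_e\times j_e$ blocks of $A$ and $D$ coincide and $A/e\sim D/e$.*

**Proof.** This block of $D$ has a single nonzero element, in its corner, so unitriangular factors do not change it. Now apply the elimination step above and uniqueness. $\square$

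**Property 3.** *Let $A\sim D$.*

*(a) For every lower set $X$, $\det A[X]=d_X$.*

*(b) If $e$ is NE of $f$, the leading $i_e\times j_f$ block of $A$ has rank $|\langle e\rangle\cap\langle f\rangle|$.*

*(c) Let $X,Y$ be disjoint lower sets. If $X$ is connected and contains the topmost pivot of $X\cup Y$, then $A[X,Y]=0$.*

**Proof.** For (a), eliminate the pivots of $X$ one at a time by Property 2. For (b), count the pivots in the block.

For (c), a pivot $y\in Y$ is incomparable with every pivot of $X$. Pivots NE of $y$ are incomparable with pivots SW of $y$, so the connected set $X$ lies on one side of $y$. This side is NE, because $X$ contains the topmost pivot. By (b), each $A_{xy}$ with $x\in X$ lies in a block of rank zero. $\square$

### C. Pre-Schreier domains

For $x,y\in F^*$ we write $x\mid y$ if $y/x\in R$.

**Definition 2.** The domain $R$ is *pre-Schreier* if, for nonzero $\alpha,\beta,\gamma\in R$ with $\alpha\mid\beta\gamma$, there is a factorization $\alpha=\alpha_1\alpha_2$ in $R$ with $\alpha_1\mid\beta$ and $\alpha_2\mid\gamma$.

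GCD domains are pre-Schreier. Irreducible elements of a pre-Schreier domain are prime, so a Noetherian pre-Schreier domain is a unique factorization domain (UFD). We need the well-known interpolation property.

**Property 4.** *Let $R$ be pre-Schreier. If two finite nonempty families in $F^*$ satisfy $x_k\mid y_l$ for all $k,l$, then some $t\in F^*$ satisfies $x_k\mid t\mid y_l$ for all $k,l$.*

**Proof.** By induction it suffices to treat families of two elements. The element $y_1/x_1$ divides $(y_1/x_2)(y_2/x_1)$. Factor it as $\alpha_1\alpha_2$ accordingly, and take $t=x_1\alpha_2=y_1/\alpha_1$. $\square$

## IV. Statement of the results

**Definition 3.** The matrix $D$ is *admissible* over $R$ if $d_X\in R$ for every lower set $X$.

By Property 3(a), realizable matrices are admissible. A permutation *avoids* a pattern if none of its subsequences has the same relative order as the pattern.

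**Theorem 1.** *For a permutation $w$ the following are equivalent.*

1. *Over every commutative domain, every admissible matrix with permutation $w$ is realizable.*
2. *The permutation $w$ avoids 1432 and 35142.*

*If they hold, there is a realization whose elements are $0$, $-1$ and products $d_X$ over lower sets, in positions depending only on $w$. If they fail, then for every field $\Bbbk$ there is a counterexample over a finitely generated $\Bbbk$-domain.*

For a nonzero nonunit $q\in R$, put $R_{1+q}=(1+qR)^{-1}R$.

**Theorem 2.** *For a commutative domain $R$ the following are equivalent.*

1. *Every admissible matrix, of any size, is realizable over $R$.*
2. *Every admissible $4\times4$ matrix with permutation 1432 is realizable over $R$.*
3. *The domain $R_{1+q}$ is pre-Schreier for every nonzero nonunit $q$.*

Sections V and VI prove Theorems 1 and 2, respectively.

## V. Construction of a companion matrix

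### A. Ordering the pivots

Two incomparable pivots are *linked* if they have a common lower bound in $E$. A pivot is *two-sided* if it is linked both with a pivot NE of it and with a pivot SW of it.

**Property 5.** *There is a two-sided pivot if and only if $w$ contains 1432 or 35142.*

**Proof.** The entry 3 of 1432 and the entry 4 of 35142 are two-sided.

Conversely, let $e$ be NE of $g$ and $f$ be SW of $g$, with $a\le e,g$ and $b\le f,g$. If $a\le f$ or $b\le e$, then that lower bound forms 1432 with $e,g,f$. Otherwise
$$i_a<i_e<i_b<i_g<i_f,\qquad j_b<j_f<j_a<j_g<j_e,$$
which is 35142. $\square$

**Definition 4.** A total order $\prec$ on $E$ is *good* if

- (O1) $f\prec e$ whenever $e$ is NE of $f$;
- (O2) every $\langle g\rangle$ is an interval of $\prec$ with $g$ as an endpoint.

**Property 6.** *If no pivot is two-sided, a good order exists.*

**Proof.** Call a pivot *left* if it is linked with a pivot NE of it, and *right* otherwise. Insert the pivots into a list, from the top row down. Put a left pivot at the beginning. Put a right pivot $g$ just after the last member of $\langle g\rangle\setminus\{g\}$, or at the beginning if there is none.

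If $g$ is right, every pivot NE of $g$ is NE of all of $\langle g\rangle$. Hence each insertion preserves (O1). A left pivot $g$ is the first member of $\langle g\rangle$, and a right pivot is the last.

Suppose that $z\notin\langle g\rangle$ lies between $g$ and some $y<g$. We cannot have $z>g$, since $\langle z\rangle$ lies on one side of $z$. So $z$ and $g$ are incomparable.

If $y\prec z\prec g$, then by (O1) the pivot $z$ is SW of $g$ but not SW of $y$. Hence $y<z$. So $z$ is linked with $g$ and is left, which contradicts $y\prec z$.

If $g\prec z\prec y$, then $z$ is NE of $g$ but not NE of $y$, and again $y<z$. So $z$ is linked with a pivot SW of it. Not being two-sided, it is right, which contradicts $z\prec y$. $\square$

Fix a good order. Every connected lower set is an interval, because by (O2) a gap would split it into two lower sets. Call these intervals *marked*. A marked interval satisfies

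$$[y,x]=\langle y\rangle\cup\langle x\rangle,\qquad \langle y\rangle\cap\langle x\rangle\ne\varnothing. \tag{2}$$

Indeed, suppose that a $\le$-maximal member $g$ were interior. The set $\langle g\rangle$ extends to at most one side of $g$, and the sets $\langle h\rangle$ of the other members miss $g$. A cut next to $g$, on the other side, would split the interval into two lower sets. This proves the first relation, and the second follows from connectedness.

### B. The companion matrix

Let $x^-$ and $x^+$ denote the neighbours of $x$ in the good order. Define

$$H_{xy}=\begin{cases}-1,& y=x^+,\\ d_{[y,x]},& y\preceq x\text{ and }[y,x]\text{ is marked},\\ 0,&\text{otherwise.}\end{cases} \tag{3}$$

When its rows and columns are listed in the good order, $H$ has the Hessenberg shape of a classical companion matrix. If $D$ is admissible, $H$ is a matrix over $R$.

**Theorem 3.** *If $E$ has a good order, then $H\sim D$.*

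**Proof.** We use induction on $r$ and Property 2. Let $e$ be a minimal pivot.

Consider an element $H_{xy}$ of the leading $i_e\times j_e$ block. Here $x$ equals $e$ or is NE of $e$, and $y$ equals $e$ or is SW of $e$. Thus $y\preceq x$. If $H_{xy}\ne0$, then $x$ and $y$ have a common lower bound by (2). It lies in the block, so it is $e$, and this forces $x=y=e$. Since $H_{ee}=p_e$, the leading blocks of $H$ and $D$ coincide.

The induced order on $E'=E\setminus\{e\}$ is good. Let $H'$ be the matrix (3) for $D/e$. Put $\theta_x=1$ for $x\prec e$ and $\theta_x=p_e$ for $x\succ e$. We claim that

$$H_{xy}-H_{xe}H_{ey}/p_e=\theta_xH'_{xy}/\theta_y\qquad(x,y\in E'). \tag{4}$$

We use two observations. A connected lower set of $E$ that misses $e$ is also one of $E'$. Conversely, if $C$ is a connected lower set of $E'$, then exactly one of $C$ and $C\cup\{e\}$ is a connected lower set of $E$.

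*(1) Let $x\prec y$.* The product $H_{xe}H_{ey}$ vanishes unless $(x,y)=(e^-,e^+)$, and there both sides of (4) equal $-1/p_e$. The remaining elements agree by (3).

*(2) Let $y\preceq x\prec e$,* and put $C=[y,x]$. If $x\ne e^-$, the product vanishes and $C\cup\{e\}$ is not an interval. So $C$ is marked in $E'$ exactly when it is marked in $E$.

If $x=e^-$, the left side is $H_{xy}+H_{ey}/p_e$. When $[y,e]$ is marked, it equals $\langle y\rangle$ by (2), so $C$ is marked in $E'$. By the two observations, the left side is $d_C$ if $C$ is marked in $E'$, and zero otherwise.

The case $e\prec y\preceq x$ is symmetric.

*(3) Let $y\prec e\prec x$,* and put $C=[y,x]\setminus\{e\}$. Suppose that $[y,e]$ and $[e,x]$ are both marked. Then $[y,x]$ is marked and $C$ is disconnected in $E'$. The left side is $d_{[y,x]}-d_{[e,x]}d_{[y,e]}/p_e=0$, as required.

Otherwise the product vanishes. If $C$ is marked in $E'$, then $[y,x]$ is marked in $E$, because $C$ is not an interval of $E$. If $[y,x]$ is marked, then $\langle y\rangle\cap\langle x\rangle\ne\{e\}$, since otherwise these sets would be $[y,e]$ and $[e,x]$. So $C$ is marked in $E'$ by (2). As $d_{[y,x]}=p_ed_C$, this proves (4).

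By induction $H'\sim D/e$. The scaling in (4) fixes $D/e$ and conjugates the unitriangular factors by diagonal matrices. Hence $H/e\sim D/e$. $\square$

### C. The obstruction

Let the weights $p_e$ be independent variables over a field $\Bbbk$. Let $R_E$ be the $\Bbbk$-algebra generated by the monomials $d_X$ of all lower sets. Then $D$ is admissible over $R_E$.

**Theorem 4.** *If $E$ has a two-sided pivot, this matrix $D$ is not realizable over $R_E$.*

**Proof.** Let $\mathfrak m\subset R_E$ be the ideal of elements with zero constant term. The ideal $\mathfrak m^2$ is spanned by products of at least two nonconstant monomials $d_X$. Therefore the $d_X$ with $X$ connected are linearly independent over $\Bbbk$ modulo $\mathfrak m^2$.

Suppose that $A\sim D$ with $A$ over $R_E$. Write $A=A_0+A_1$, with $A_0$ over $\Bbbk$ and $A_1$ over $\mathfrak m$. For a nonempty lower set $Z$, Property 3(a) shows that $A_0[Z]$ is singular and

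$$d_Z\equiv\operatorname{tr}\big(\operatorname{adj}(A_0[Z])\,A_1[Z]\big)\pmod{\mathfrak m^2}. \tag{5}$$

In particular, $A_0[Z]$ has corank exactly one when $Z$ is connected.

Let $g$ be two-sided, and let $e$ be NE of $g$ and linked with it. Put
$$G=\langle g\rangle,\quad C=\langle e\rangle,\quad K=C\cap G,\quad s=|K|\ge1 .$$

*First step: the rank of $A_0[C,G]$.* By Property 3(a) and (b),
$$A[C,G]=A[C,K]\,A[K]^{-1}A[K,G].$$
For subsets $I\subseteq C$ and $J\subseteq G$ of size $s$, put $m_{IJ}=\det A[I,J]$. The factorization gives $m_{IJ}d_K=m_{IK}m_{KJ}$, and also
$$m_{IK}\,d_{G\setminus K}=\pm\det A[I\cup(G\setminus K),\,G]\in R_E,$$
$$m_{KJ}\,d_{C\setminus K}=\pm\det A[C,\,J\cup(C\setminus K)]\in R_E.$$

Every monomial of $R_E$ that contains $p_g$ contains all $p_h$ with $h\le g$. So $d_{G\setminus K}$ occurs in no element of $R_E$, and the first line gives $m_{IK}\in\mathfrak m$. The element in the second line has no constant term, since $e\in C\setminus K$. Hence
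$$m_{IJ}\,d_C=m_{IK}\cdot\big(m_{KJ}\,d_{C\setminus K}\big)\in\mathfrak m^2 .$$
As $d_C\notin\mathfrak m^2$, we get $m_{IJ}\in\mathfrak m$. Thus $A_0[C,G]$ has rank at most $s-1$.

On the other hand, $A_0[C,K]$ has rank at least $s-1$, because $A_0[C]$ has corank one. So the columns indexed by $K$ span all columns of $A_0[C,G]$.

*Second step: kernel vectors.* The set $K$ consists of the pivots of $G$ in the first $i_e$ rows, so it contains the topmost pivot of $G$. Let $X$ be the connected component of $K$ containing that pivot.

Choose a row vector $u\ne0$, supported on $X$, with $uA_0[X]=0$. By Property 3(c), $A[X,K\setminus X]=0$, so $uA_0[K]=0$. The first step then gives $uA_0[G]=0$.

Now transpose and use the SW pivot linked with $g$. We obtain a connected lower set $Y\subseteq G\setminus\{g\}$ and a column vector $v\ne0$, supported on $Y$, with $A_0[G]v=0$.

*Third step: contradiction.* Let $Z$ be a lower set with $X\cup Y\subseteq Z\subseteq G$. Then $u$ and $v$ are kernel vectors of $A_0[Z]$, so its adjugate is $c_Zvu$ for some $c_Z\in\Bbbk$. By (5),
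$$d_Z\equiv c_Z\,uA_1v\pmod{\mathfrak m^2}.$$

If $X\cap Y=\varnothing$, then $A[X,Y]=0$ by Property 3(c). Taking $Z=G$ gives $d_G\in\mathfrak m^2$, which is false.

If $X\cap Y\ne\varnothing$, then $X\cup Y$ and $G$ are distinct connected lower sets. Their monomials are both scalar multiples of $uA_1v$ modulo $\mathfrak m^2$, which contradicts independence. $\square$

Properties 5 and 6, together with Theorems 3 and 4, prove Theorem 1.

## VI. Construction for an arbitrary profile

### A. Exchange of adjacent rows

Suppose that $w(i)<w(i+1)$, and let $e<f$ be the pivots in rows $i$ and $i+1$. For $t\in F^*$, form $D'$ by changing the block of $D$ in the rows and columns of $e,f$:

$$\begin{bmatrix}p_e&0\\0&p_f\end{bmatrix}\longrightarrow\begin{bmatrix}0&-tp_f\\p_e/t&0\end{bmatrix}. \tag{6}$$

Let $T$ be the matrix that adds $t$ times row $i+1$ to row $i$.

**Property 7.** *If $A'\sim D'$, then $TA'\sim D$.*

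**Proof.** Write $A'=L_0L_1D'U$, where $L_1$ adds a multiple of row $i$ to row $i+1$, and the lower unitriangular matrix $L_0$ has zero in position $(i+1,i)$. Since $j_e<j_f$, we have $L_1D'=D'U_1$ with $U_1$ upper unitriangular.

The diagonal block of $L_0$ on the indices $i,i+1$ is the identity, so $TL_0T^{-1}$ is lower unitriangular. Hence $TA'\sim TD'$. The changed block of $TD'$ is
$$\begin{bmatrix}p_e&-tp_f\\p_e/t&0\end{bmatrix},$$
and elimination at its first element gives $D$. $\square$

**Theorem 5.** *Over a pre-Schreier domain, every admissible matrix is realizable.*

**Proof.** We use induction on the number of comparable pairs of pivots. If there are none, every single pivot is a lower set, and we take $A=D$.

Otherwise choose $i$ with $w(i)<w(i+1)$, and identify the pivots of $D$ and $D'$ by their columns. The exchange (6) removes the relation $e<f$ and changes no other relation.

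Let $\mathcal X$ be the family of lower sets of $D'$ that contain $e$ but not $f$. Let $\mathcal Y$ be the family of those that contain $f$ but not $e$. Every lower set of $D'$ outside $\mathcal Y$ is a lower set of $D$.

The new products are $d_X/t$ on $\mathcal X$ and $-td_Y$ on $\mathcal Y$. The others are unchanged up to sign. For $X\in\mathcal X$ and $Y\in\mathcal Y$, the sets $X\cup Y$ and $X\cap Y$ are lower sets outside $\mathcal Y$. Therefore
$$d_Xd_Y=d_{X\cup Y}\,d_{X\cap Y}\in R .$$
So $1$ and all the $d_Y^{-1}$ divide all the $d_X$. Property 4 gives a nonzero $t\in R$ for which $D'$ is admissible. Realize $D'$ by induction and apply Property 7. $\square$

In a GCD domain we may take $t=\gcd_{X\in\mathcal X}d_X$.

### B. Proof of Theorem 2

The implication $1\Rightarrow2$ is immediate.

*$2\Rightarrow3$.* Let $\alpha\delta=\beta\gamma$ for nonzero elements of $R_{1+q}$. After multiplying all four by a common unit of $R_{1+q}$, we may assume that they lie in $R$. Consider

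$$D=\begin{bmatrix}q\alpha&0&0&0\\0&0&0&\beta/\alpha\\0&0&1/q&0\\0&\gamma/\alpha&0&0\end{bmatrix}. \tag{7}$$

The products over its nonempty lower sets are $\alpha,\beta,\gamma,\delta,q\alpha,q\beta,q\gamma,q\delta$. So $D$ is admissible, and it has a realization $A=(a_{ij})$ over $R$.

Put $b_{ij}=a_{ij}-a_{i1}a_{1j}/a_{11}$. Property 2, applied first to $A$ and then to the three pivots of its Schur complement, gives
$$a_{11}=q\alpha,\quad b_{23}=b_{32}=0,\quad b_{24}=\beta/\alpha,\quad b_{33}=1/q,\quad b_{42}=\gamma/\alpha .$$

Put $y=-a_{31}$, $z=a_{13}$ and $u=1-qa_{33}$. The equation for $b_{33}$ says that $yz=\alpha u\neq0$. The other equations give
$$u\beta/y=z\beta/\alpha=a_{13}a_{24}-a_{23}a_{14}\in R,$$
$$u\gamma/z=y\gamma/\alpha=a_{32}a_{41}-a_{31}a_{42}\in R.$$
In $R_{1+q}$ the element $u$ is a unit. Thus $\alpha=y\cdot(z/u)$, where $y$ divides $\beta$ and $z/u$ divides $\gamma$.

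*$3\Rightarrow1$.* Let $D$ be admissible. Choose a nonzero $q\in R$ such that all weights are units of $R''=R[1/q]$. If $q$ is a unit of $R$, then $D$ realizes itself.

Otherwise Theorem 5 gives a realization $A=LDU$ over $R'=R_{1+q}$. By Property 1 we may take $L,U$ over $R'[1/q]$. Every $u\in1+qR$ satisfies $uR+q^kR=R$ for all $k\geq 0$. It follows that
$$R'+R''=R'[1/q],\qquad R'\cap R''=R .$$

By the first equality we can solve
$$L_{ij}=L'_{ij}+L''_{ij}+\sum_{j<k<i}L'_{ik}L''_{kj}\qquad(i>j)$$
in order of increasing $i-j$, with $L'_{ij}\in R'$ and $L''_{ij}\in R''$. This gives a unitriangular factorization $L=L'L''$. In the same way $U=U''U'$. The matrix
$$L''DU''=(L')^{-1}A(U')^{-1}$$
has elements in $R''\cap R'=R$, and it realizes $D$. $\square$

### C. Classes of domains

**Property 8.** *(a) The conditions of Theorem 2 hold for GCD domains and for Dedekind domains.*

*(b) A Noetherian domain that satisfies them is locally a UFD. In particular, an order in a number field satisfies them exactly when it is maximal.*

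*(c) For a Noetherian domain $R$, they hold for $R[x]$ exactly when $R$ is a UFD.*

**Proof.** (a) Localizations of GCD domains are GCD domains. Every maximal ideal of $R_{1+q}$ contains $q$. So if $R$ is Dedekind, then $R_{1+q}$ is a semilocal Dedekind domain, hence a principal ideal domain.

(b) If a maximal ideal $\mathfrak p$ contains $q\ne0$, then $R_{\mathfrak p}$ is a localization of the UFD $R_{1+q}$. An order that is locally a UFD is integrally closed, and a maximal order is Dedekind.

(c) If $R$ is a UFD, so is $R[x]$. Conversely, evaluating factorizations in $R[x]_{1+x}$ at $x=0$ shows that $R$ is pre-Schreier. $\square$

## VII. Algorithm of realization

Let $R$ be a GCD domain. Then gcds exist in $F^*$ up to units of $R$, and multiplication distributes over them. There may be exponentially many lower sets, but we need not list them.

The lower sets are exactly the sets $\{(i,w(i)):w(i)\le c_i\}$ with $r\ge c_1\ge\dots\ge c_r\ge0$. Let $p_i$ be the weight in row $i$. Put $\chi_i(c)=p_i$ if $w(i)\le c$, and $\chi_i(c)=1$ otherwise. For $0\le c\le r$, define $\varphi_0(c)=\psi_{r+1}(c)=1$ and

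$$\varphi_i(c)=\gcd_{c'\ge c}\varphi_{i-1}(c')\chi_i(c'),\qquad \psi_i(c)=\gcd_{c'\le c}\chi_i(c')\psi_{i+1}(c'). \tag{8}$$

By distributivity, $\varphi_r(0)$ is the gcd of $d_X$ over all lower sets.

A set of the family $\mathcal X$ in Theorem 5 has $c_i\ge w(i)$ and $c_{i+1}<w(i+1)$. Both numbers can be replaced by a common intermediate value $c$ with $w(i)\le c<w(i+1)$, without changing the set. Hence

$$t=p_i\gcd_{w(i)\le c<w(i+1)}\varphi_{i-1}(c)\,\psi_{i+2}(c). \tag{9}$$

Together with the proof of Theorem 5, this justifies the following algorithm.

**Input:** the permutation $w$ and the nonzero elements of $S$.

**Output:** a matrix over $R$ with middle factor $S$, or "none".

**(1)** Compute $D$ from (1). If $\varphi_r(0)\notin R$, return "none".

**(2)** While $w$ is not decreasing, compute all tables $\psi_i$, and then for $i=1,\dots,r-1$ do the following.

- (2.1) If $w(i)<w(i+1)$, compute $t$ by (9), make the exchange (6), and record $(i,t)$.
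- (2.2) Compute $\varphi_i$ from $\varphi_{i-1}$ and the current row $i$.

**(3)** Start from the final antidiagonal matrix. For each record $(i,t)$, in reverse order, add $t$ times row $i+1$ to row $i$. Return the result, placed in the rows and columns that contain pivots of $S$.

## VIII. Complexity

**Theorem 6.** *Over a GCD domain, realizability of a middle factor of rank $r$ is decided in $O(r^2)$ operations, and a realization, if one exists, is constructed in $O(r^3)$ operations. We count arithmetic operations, gcds and divisibility tests in $F$.*

**Proof.** With a running gcd, each table in (8) takes $O(r)$ operations. So step (1) takes $O(r^2)$.

Step (2) is a bubble sort with at most $r-1$ passes. When a pass reaches $i$, the rows from $i+2$ onward have not yet changed, so $\psi_{i+2}$ is still valid. A pass therefore takes $O(r^2)$ operations.

Step (3) makes at most $r(r-1)/2$ row operations, each of cost $O(r)$. $\square$

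## IX. Examples

### A. A companion matrix

For $w=2143$, the LSU order of the pivots is $(2,1),(1,2),(4,3),(3,4)$. By Theorem 1, over any domain $R$, nonzero elements $det_1,\dots,det_4$ of $R$ occur as the nested minors for this profile exactly when
$$det_1\mid det_2\qquad\text{and}\qquad det_3\mid det_2\,det_4 .$$
Formula (3) gives
$$H=\begin{bmatrix}0&det_2/det_1&det_3&-1\\ det_1&-1&0&0\\ det_2\,det_4/det_3&0&det_4&0\\ -1&0&0&0\end{bmatrix}.$$

### B. The profile 1432 over the integers

The nested minors corresponding to (7) are $q\alpha,q\gamma,q\delta,\delta$. Take $(\alpha,\beta,\gamma,\delta)=(6,10,21,35)$ and $q=11$, so that the minors are $66,231,385,35$.

The algorithm records $(1,3),(2,11),(3,2)$. It ends with the antidiagonal weights $-5,-1,-7,1$, read from top to bottom, and returns
$$A=\begin{bmatrix}66&-231&-3&-5\\22&-77&-1&0\\2&-7&0&0\\1&0&0&0\end{bmatrix}.$$

### C. A middle factor that does not occur

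Let $R=\mathbb Z[\sqrt{-5}][x]$. In (7) take $q=x$ and $(\alpha,\beta,\gamma,\delta)=(2,\,1+\sqrt{-5},\,1-\sqrt{-5},\,3)$. The nested minors are
$$2x,\quad(1-\sqrt{-5})x,\quad3x,\quad3 .$$

By Theorem 5, this middle factor occurs over the localization of $R$ at every prime ideal, since these rings are regular local and hence UFDs.

It does not occur over $R$. Otherwise Section VI-B, evaluated at $x=0$, would factor $2$ into a divisor of $1+\sqrt{-5}$ and a divisor of $1-\sqrt{-5}$. But $2$ is irreducible in $\mathbb Z[\sqrt{-5}]$ and divides neither.

## X. Conclusion

An LSU middle factor over $R$ must have all its products over lower sets in $R$. We have established three facts about the converse.

(1) It holds over every domain exactly for the profiles that avoid 1432 and 35142. These include all profiles of rank at most three, and formula (3) gives the matrix.

(2) It holds for every profile exactly over the domains whose rings $R_{1+q}$ are all pre-Schreier. These include GCD domains and Dedekind domains.

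(3) Over every other domain it fails already for $4\times4$ matrices.

We have not described the individual middle factors that occur when both the profile and the domain lie outside these classes.
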